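\documentclass{article}
\usepackage{amsmath,amssymb}
\title{An analytic Afriat--Varian theorem\\ with prescribed bounds on the elasticity of substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\RR{{\bf R}}
\def\F{{\cal F}}
\def\U{{\cal U}}
\def\one{{\bf 1}}
\def\an{{\rm an}}
\def\osc{\mathop{\rm osc}}
\def\la{\langle}
\def\ra{\rangle}
\def\qed{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
We give an exact cycle test for market statistics to come from a utility
function whose elasticities of substitution lie in a prescribed interval.
If the test is passed strictly, the utility function and the demand
functions can be chosen real analytic.
\end{abstract}

\section{Introduction}

The nonparametric theory of economic indices starts from a list of prices
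$p^t$ and purchases $q^t$ and asks whether a single utility function
accounts for all of them. For positively homogeneous utility functions the
answer is the Afriat--Varian theorem \cite{Afriat,Diewert,Varian}: the
product of the Laspeyres quantity indices along every cycle of observations
must be at least one. The theorem underlies the computation of
Kon\"us--Divisia indices \cite{KS}, and it extends to infinite statistics
through optimal transportation \cite{KKN}. The utility function that it
supplies is polyhedral. Shananin and Tarasov \cite{ST} showed that the
utility function and its dual price index can both be made $C^k$-smooth
exactly when the cycle inequalities are strict. Without homogeneity, smooth
utility functions were constructed by Chiappori and Rochet \cite{CR} and by
Matzkin and Richter \cite{MR}, and smooth demand functions by Lee and Wong
\cite{LW}. The survey \cite{DLQ} describes these results and a later
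characterization of differentiable rationalizability due to Ugarte.

All these theorems are qualitative. The smoothed indifference surfaces may
be almost flat in some places and almost angular in others, and nothing is
said about how far the data force this. In economic terms, the elasticity of
substitution is only known to be somewhere between $0$ and $\infty$.
{\em We ask for which intervals $(a,b)$ it can be kept between $a$ and $b$ at
every point and in every direction.}

We answer this for every interval and any number of goods. Let $w^t_i$ be
the share of good $i$ in the expenditure at time $t$. In the cycle
inequalities, the Laspeyres index has to be replaced by
\begin{equation}\label{D}
D_{st}=\Bigl[\,\sum_{i=1}^n (w^s_i)^{1-\theta}(w^t_i)^{\theta}
\bigl(q^t_i/q^s_i\bigr)^{\kappa}\Bigr]^{1/\kappa},\qquad
\theta=\frac{a(b-1)}{b-a},\quad \kappa=\frac{(1-a)(b-1)}{b-a}.
\end{equation}
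Theorem \ref{main} says that the strict inequalities are necessary for a
$C^2$ utility function with elasticities in $(a,b)$. It also says that they
suffice for a real analytic one, with an analytic price index and globally
invertible analytic demand functions. The case $(a,b)=(0,\infty)$ is the
theorem of \cite{ST}, with analyticity in place of $C^k$-smoothness. Theorem
\ref{closed} treats closed intervals and possibly infinite statistics, and
yields sharp bounds for the quantity index. Theorem \ref{general} drops
homogeneity. Throughout, the observed prices and purchases are assumed to be
positive.

The closest quantitative results that we know come from convex
interpolation. Exact conditions under Euclidean bounds on the Hessian are
given in \cite{THG}; see also \cite{ALM}. From \cite{THG} we take the idea of
reducing a two-sided curvature bound to a one-sided bound by a change of
variables. Conditions for convex functions that are smooth relative to the
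entropy were found by Dragomir \cite{Dragomir} and, on the simplex, by
Aguirre and Ostrovskii \cite{AO}. When $1\notin[a,b]$, a Legendre transform
and the subtraction of a multiple of the entropy turn a homogeneous utility
function into such a function, up to sign. In that range the weak
inequalities of Theorem \ref{closed} should be regarded as a form of their
conditions. This reduction does not apply when $a<1<b$, which is the range
containing the theorem of \cite{ST}, and it gives neither analytic nor
non-homogeneous utility functions. For $a=0$, formula (\ref{D}) is the
quantity analogue of Lloyd's index \cite{Lloyd}. Slope bounds on one-good
demand curves are used for welfare estimates in, e.g., \cite{ATW}. Finally,
our change of variables is a logarithmic relative of the outer parallel set
used in the concluding remark of \cite{ST}.

\section{Notation}

Let $n\ge2$ and let $\RR^n_{++}$ be the open positive orthant. All utility
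functions are considered on $\RR^n_{++}$, and smoothness refers to this set.
Products, powers, exponentials and logarithms of vectors are taken
coordinatewise. The scalar product is $\la\cdot,\cdot\ra$. We write
$\one=(1,\dots,1)$ and $\osc h=\max_i h_i-\min_i h_i$.

As in \cite{ST}, $\F$ is the class of positive concave functions $Q$ that
are positively homogeneous of degree one. (They extend continuously to the
closed orthant \cite[Theorem 10.3]{Rock}.) The {\em price index} dual to $Q$
is $P(p)=\inf_{q>0}\la p,q\ra/Q(q)$. The class $\F_k$ consists of those $Q$
for which $Q,P\in C^k$.

Let $\Delta=\{w\in\RR^n_{++}:\sum w_i=1\}$. For $w\in\Delta$ put
$$
|h|_w^2=\sum_i w_ih_i^2,\qquad w^\perp=\{h:\la w,h\ra=0\},\qquad
C(w)=\mathop{\rm diag}w-ww^{\top}.
$$
The logarithm of the weighted power mean of $e^h$ is
$$
L_\rho(w;h)=\frac1\rho\log\la w,e^{\rho h}\ra\quad(\rho\ne0),\qquad
L_0(w;h)=\la w,h\ra .
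$$
It is jointly continuous. It is strictly increasing in $\rho$ unless
$h=c\one$, in which case it equals $c$. With
$w'=we^{\rho h}/\la w,e^{\rho h}\ra$ we have
\begin{equation}\label{L}
\nabla_hL_\rho=w',\qquad \nabla_h^2L_\rho=\rho\,C(w'),\qquad
L_\rho(w;h+\zeta)=L_\rho(w;h)+L_\rho(w';\zeta).
\end{equation}

A positive utility function $U$ is represented by $u(x)=\log U(e^x)$,
$x\in\RR^n$. It is homogeneous exactly when $u$ is {\em equivariant}, that
is, $u(x+c\one)=u(x)+c$. Call $u$ {\em admissible} if $u\in C^2(\RR^n)$ and
all its first partial derivatives are positive. Then set
$$
\Lambda_u=\la\nabla u,\one\ra,\qquad w_u=\nabla u/\Lambda_u\in\Delta .
$$
The {\em inverse demand} $\pi(q)=\nabla U(q)/\la\nabla U(q),q\ra$ satisfies
$\log\pi(e^x)=\log w_u(x)-x$, so $w_u$ is the vector of expenditure shares.

Since $\la w_u,d\log w_u\ra=0$, the differential of $\log w_u$ restricts to
an operator $A_u$ on the tangent space $w_u^\perp$ of the level surface. For
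$h,\zeta\in w_u^\perp$ we have
$\la w_u\zeta,A_uh\ra=\zeta^\top\nabla^2u\,h/\Lambda_u$. Thus $A_u$ is
self-adjoint for $|\cdot|_{w_u}$. We call its $n-1$ eigenvalues the
{\em exponents} of $u$. They depend only on the level surface, and they lie
in $[l,m]$ exactly when
$$
l|h|^2_{w_u}\le h^\top\nabla^2u\,h/\Lambda_u\le m|h|^2_{w_u}
\qquad\mbox{for all }h\in w_u^\perp .
$$
For equivariant $u$ we have $\Lambda_u=1$ and $\nabla^2u\,\one=0$, and this
condition becomes
\begin{equation}\label{hess}
l\,C(\nabla u)\le\nabla^2u\le m\,C(\nabla u).
\end{equation}

Along an indifference surface $d\log\pi=-(I-A_u)\,d\log q$. Accordingly, if
the exponents $\rho_j$ are less than one, the numbers $\sigma_j=1/(1-\rho_j)$
are the {\em principal elasticities of substitution} of $U$. The $-\sigma_j$
are the nonzero eigenvalues of the matrix of compensated price elasticities.
For $n=2$, $\sigma_1$ is the usual elasticity of substitution, and for a CES
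function all $\sigma_j$ equal its constant elasticity. To bounds
$0\le a<b\le\infty$ on the elasticities correspond the bounds
$$
l=1-1/a\ge-\infty,\qquad m=1-1/b\le1
$$
on the exponents.

Let $u$ be continuous and strictly increasing in each coordinate. Its
{\em gauge} at $x^0$ is the equivariant function $g$ defined by
$u(x-g(x)\one)=u(x^0)$. It has the same sign as $u(x)-u(x^0)$. If $u$ is
admissible (and analytic), so is $g$, by the implicit function theorem. In
that case $\nabla g(x)=w_u(x-g(x)\one)$, and the exponents of $g$ at $x$ are
those of $u$ at $x-g(x)\one$.

\section{Afriat--Varian theorem with bounded elasticities}

A {\em market statistics} is a family $S=\{p^t,q^t\}$ with
$p^t,q^t\in\RR^n_{++}$. A function $U$ {\em rationalizes} $S$ if each $q^t$
maximizes $U$ subject to $\la p^t,q\ra\le\la p^t,q^t\ra$. Put
$$
x^t=\log q^t,\qquad w^t=p^tq^t/\la p^t,q^t\ra .
$$
Observations $s$ and $t$ are {\em proportional} if $w^s=w^t$ and
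$x^t-x^s\in\RR\one$. A homogeneous function that rationalizes one of them
rationalizes the other, so one of the two may be discarded. A {\em cycle} is
a sequence $t_1,\dots,t_r$ of $r\ge2$ distinct indices, with $t_{r+1}=t_1$.

For finite $S$ without proportional observations, the theorem of \cite{ST}
reads as follows. The statistics is rationalizable in $\F_k$ if and only if
the Laspeyres indices $\la p^s,q^t\ra/\la p^s,q^s\ra$ have product greater
than one along every cycle. We refine both the class and the index.

\begin{definition}
Let $0\le a<b\le\infty$. Write $U\in\U(a,b)$ if $u$ is admissible and all
principal elasticities of $U$ lie in $(a,b)$ at every point. Write
$U\in\U_\an(a,b)$ if, in addition, $U$ is real analytic, $\pi$ is an analytic
diffeomorphism of $\RR^n_{++}$ onto itself, and the elasticities stay in a
compact subinterval of $(a,b)$. The homogeneous members of these classes form
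$\F(a,b)$ and $\F_\an(a,b)$.
\end{definition}

\begin{definition}
For $-\infty\le l<m<\infty$ put $\theta=m/(m-l)$ and $\kappa=-lm/(m-l)$. If
$l=-\infty$, put $\theta=0$, $\kappa=m$ and $1/l=0$. Define
\begin{equation}\label{d}
d_{st}(l,m)=
\begin{cases}
L_\kappa\bigl(w^s;\,x^t-x^s-\frac1l\log(w^t/w^s)\bigr),& l\ne0,\\[3pt]
\bigl\la w^t,\,x^t-x^s-\frac1m\log(w^t/w^s)\bigr\ra,& l=0.
\end{cases}
\end{equation}
Given $a$ and $b$, write $d_{st}=d_{st}(1-1/a,1-1/b)$ and $D_{st}=\exp d_{st}$.
\end{definition}

Since $-\kappa/l=\theta$, this agrees with (\ref{D}) whenever $\kappa\ne0$.
For $(a,b)=(0,\infty)$ it is the Laspeyres index. For proportional
observations with $x^t-x^s=c\one$ we have $d_{st}=c$.

\begin{lemma}[Index]\label{index}
For finite $l<m$ the number $d_{st}(l,m)$ is the minimum over $z\in\RR^n$ of
$$
\varphi(z)=L_m(w^s;z-x^s)-L_l(w^t;z-x^t).
$$
It is continuous on $-\infty\le l<m<\infty$. If $l'<l<m<m'$ are finite, then
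$d_{st}(l',m')\ge d_{st}(l,m)$, with strict inequality unless $s$ and $t$ are
proportional.
\end{lemma}

{\bf Proof.} At $z^*=(\log(w^t/w^s)+mx^s-lx^t)/(m-l)$ we have
\begin{equation}\label{touch}
w^se^{m(z^*-x^s)}=w^te^{l(z^*-x^t)}
=(w^s)^{1-\theta}(w^t)^\theta e^{\kappa(x^t-x^s)}.
\end{equation}
Write this vector as $Zw'$ with $w'\in\Delta$. By (\ref{L}),
$$
\varphi(z^*+\zeta)-\varphi(z^*)=L_m(w';\zeta)-L_l(w';\zeta)\ge0,
$$
so $z^*$ is a minimizer. If $lm\ne0$, then
$\varphi(z^*)=(1/m-1/l)\log Z=\kappa^{-1}\log Z=d_{st}(l,m)$. If $l=0$ or
$m=0$, then $Z=1$, the term of $\varphi(z^*)$ with the nonzero parameter
vanishes, and the other term equals (\ref{d}). Continuity at finite $l$
follows from the expression $\varphi(z^*)$, and at $l=-\infty$ from (\ref{d}).

Let $\varphi'$ and $z'$ correspond to $(l',m')$. Then
$d_{st}(l',m')=\varphi'(z')\ge\varphi(z')\ge d_{st}(l,m)$. Equality requires
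both $z'-x^s$ and $z'-x^t$ to lie in $\RR\one$. In that case (\ref{touch}) for
$(l',m')$ gives $w^s=w^t$, and the observations are proportional.\qed

\begin{lemma}[Comparison]\label{compare}
Let $-\infty\le l<m<\infty$. Consider equivariant functions $g$ with a
positive, locally Lipschitz gradient that satisfy (\ref{hess}) almost
everywhere. Lower bounds are omitted when $l=-\infty$.

(i) For every such $g$ and all $x,h$,
$$
L_l(\nabla g(x);h)\le g(x+h)-g(x)\le L_m(\nabla g(x);h).
$$

(ii) Let $g_s,g_t$ be two such functions with $g_s(x^s)=g_t(x^t)=0$,
$\nabla g_s(x^s)=w^s$ and $\nabla g_t(x^t)=w^t$. Then
$g_s(z)-g_t(z)\le d_{st}(l,m)$ at some point $z$.

If the functions are $C^2$ with exponents in the open interval $(l,m)$, then
(i) is strict for $h\notin\RR\one$, and (ii) is strict for
$x^t-x^s\notin\RR\one$.
\end{lemma}

{\bf Proof.} For $m\ne0$ define $G$ on $\RR^n_{++}$ by
$G(e^{mx})=e^{mg(x)}/m$. Its second derivative at $e^{mx}$ in the direction
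$me^{mx}\zeta$ is
$$
e^{mg(x)}\,\zeta^\top\bigl(\nabla^2g(x)-mC(\nabla g(x))\bigr)\zeta\le0
$$
almost everywhere. As $\nabla G$ is locally Lipschitz, $G$ is concave. Bound
$G(e^{m(x+h)})$ by the tangent plane at $e^{mx}$. This gives
$$
\frac1m\,e^{m(g(x+h)-g(x))}\le\frac1m\la\nabla g(x),e^{mh}\ra ,
$$
which is the upper bound in (i), because $y\mapsto e^{my}/m$ is increasing.
The segment used here starts with $\zeta=(e^{mh}-\one)/m$. If $g\in C^2$ has
exponents below $m$ and $h\notin\RR\one$, the second derivative in this
direction is negative, and the bound is strict. For $m=0$ take $G=g$. The
lower bound follows in the same way, with $l$ in place of $m$ and a convex $G$.

If $l$ is finite, (i) gives $g_s-g_t\le\varphi$, and we take $z=z^*$. When
$x^t-x^s\notin\RR\one$, at least one of $z^*-x^s$ and $z^*-x^t$ lies outside
$\RR\one$, which gives strictness. If $l=-\infty$, take $z=x^t$.\qed

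We record two consequences for $m\le1$. First, (\ref{hess}) then also holds
with $1$ in place of $m$, and the corresponding $G$ is the utility function
itself. Hence $\F(a,b)\subset\F$. For $Q\in\F(a,b)$, concavity and
homogeneity give $Q(\bar q)\le Q(q)\la\pi(q),\bar q\ra$ with equality at
$\bar q=q$, so
\begin{equation}\label{dual}
P(\pi(q))=1/Q(q).
\end{equation}
In particular, every $Q\in\F_\an(a,b)$ has a real analytic price index.

Second, suppose that the gauge $g_t$ of $u$ at $x^t$ is as in the lemma. The
budget constraint at time $t$ reads $L_1(w^t;x-x^t)\le0$. Therefore
\begin{equation}\label{foc}
q^t\mbox{ maximizes }U\mbox{ on its budget set}
\iff\nabla g_t(x^t)=w^t .
\end{equation}
One direction is the Lagrange multiplier rule. The other follows from (i) and
$L_m\le L_1$. For admissible $u$ the right side of (\ref{foc}) is
$w_u(x^t)=w^t$.

\begin{theorem}[Analytic Afriat--Varian theorem]\label{main}
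Let $0\le a<b\le\infty$, and let $S=\{p^t,q^t\}_{t=1}^T$ contain no
proportional observations. Then the four conditions below are equivalent.
\begin{enumerate}
\item $S$ is rationalizable in $\F_\an(a,b)$.
\item $S$ is rationalizable in $\F(a,b)$.
\item Every cycle satisfies $D_{t_1t_2}D_{t_2t_3}\cdots D_{t_rt_1}>1$.
\item There is a positive solution of the linear system
\begin{equation}\label{strict}
Q_t<D_{st}Q_s,\qquad s\ne t.
\end{equation}
\end{enumerate}
Moreover, every positive solution of (\ref{strict}) has the form $Q_t=Q(q^t)$
for some $Q\in\F_\an(a,b)$ that rationalizes $S$.
\end{theorem}

{\bf Proof.} The implication (1) $\Rightarrow$ (2) is trivial.

{\bf (2) $\Rightarrow$ (4).} Let $u$ represent the rationalizing function. By
(\ref{foc}), $\nabla u(x^t)=w^t$. If $x^t-x^s\in\RR\one$ for some $s\ne t$,
equivariance gives $w^s=w^t$, which is excluded. Lemma \ref{compare}(ii) with
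$g_s=u-u(x^s)$ and $g_t=u-u(x^t)$ now gives $u(x^t)-u(x^s)<d_{st}$.

{\bf (3) $\Leftrightarrow$ (4).} Multiplying (\ref{strict}) along a cycle gives
(3). The converse is the usual chain argument (cf.\ \cite[\S24]{Rock}).
Subtract $\varepsilon>0$ from every $d_{st}$, $s\ne t$, with $\varepsilon$ so
small that all cycle sums remain nonnegative. Let $c_t$ be the least sum of
the reduced numbers along a chain from $1$ to $t$. Then
$c_t\le c_s+d_{st}-\varepsilon$ for $s\ne t$, and $Q_t=e^{c_t}$ solves
(\ref{strict}).

{\bf (4) $\Rightarrow$ (1).} The plan is to move each point $x^t$ to
$x^t-\frac1l\log w^t$. After this move only an upper bound on the exponents
has to be respected, and a smoothed minimum of CES functions respects it.
Moving the level surfaces back then produces the lower bound. The first of
the two lemmas below describes the move.

\begin{lemma}[Displacement]\label{displace}
Let $v$ be analytic and admissible, with exponents in an interval $J$. Suppose
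that $\osc(\log w_v(y)-\rho_0y)$ is bounded on $\RR^n$ for some $\rho_0\in J$.
Let $\tau\in\RR$ satisfy $1-\tau\rho\ne0$ for all $\rho\in J$. Then
$$
\Phi(y)=y-\tau\log w_v(y)
$$
is an analytic diffeomorphism of $\RR^n$. The function $u=v\circ\Phi^{-1}$ is
admissible, and it is equivariant if $v$ is. At $x=\Phi(y)$ we have
$\nabla u(x)=\nabla v(y)$, the exponents of $u$ are the numbers
$\rho/(1-\tau\rho)$ with $\rho$ an exponent of $v$ at $y$, and
\begin{equation}\label{osc}
\log w_u(x)-\frac{\rho_0}{1-\tau\rho_0}\,x=
\frac{\log w_v(y)-\rho_0y}{1-\tau\rho_0}.
\end{equation}
\end{lemma}

{\bf Proof.} From $\la w_v,d\log w_v\ra=0$ we get
$\la w_v,d\Phi\,h\ra=\la w_v,h\ra$ for all $h$. On $w_v^\perp$ the operator
$d\Phi=I-\tau A_v$ is invertible. Hence $d\Phi$ is invertible on $\RR^n$.

Next, $(1-\tau\rho_0)y=\Phi(y)+\tau(\log w_v(y)-\rho_0y)$. So if $\Phi(y)$
stays bounded, then $\osc y$ stays bounded, and so does $\osc\log w_v(y)$. As
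$w_v\in\Delta$, the vector $\log w_v(y)$ is bounded, and therefore $y$ is
bounded. Thus $\Phi$ is proper. By Hadamard's theorem, a proper $C^1$ map of
$\RR^n$ to itself with nowhere vanishing Jacobian is a diffeomorphism
\cite{Gordon}. The inverse of $\Phi$ is analytic by the inverse function
theorem.

The chain rule gives $d\Phi^\top\nabla u(x)=\nabla v(y)$, and we have seen that
$d\Phi^\top\nabla v(y)=\nabla v(y)$. Hence $\nabla u(x)=\nabla v(y)$.
Differentiating $\log w_u\circ\Phi=\log w_v$ along $w_v^\perp$ gives
$A_u(I-\tau A_v)=A_v$, which identifies the exponents. Formula (\ref{osc})
follows by substituting $x=y-\tau\log w_v(y)$. If $v$ is equivariant, $\Phi$
commutes with the shifts along $\one$, so $u$ is equivariant.\qed

The second lemma allows multipliers $\lambda_t$, which will be needed in
Section \ref{nonhom}.

\begin{lemma}[Interpolation]\label{interp}
Let $l<m$ be finite, with $l\ne0$. Suppose that $c_t\in\RR$ and $\lambda_t>0$,
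$t=1,\dots,T$, satisfy
$$
c_t<c_s+\lambda_s\,d_{st}(l,m),\qquad s\ne t.
$$
Put $B=1+\max_t\osc(\log w^t-mx^t)$. Then there is an analytic admissible $u$
such that

(i) $u(x^t)=c_t$ and $w_u(x^t)=w^t$ for all $t$;

(ii) all exponents of $u$ lie in $[l,m]$;

(iii) $\min_t\lambda_t\le\Lambda_u\le\max_t\lambda_t$;

(iv) $\osc(\log w_u(x)-mx)\le B$ for all $x$.

If all $\lambda_t=1$, then $u$ is equivariant.
\end{lemma}

{\bf Proof.} Put $y^t=x^t-\frac1l\log w^t$. Then
$d_{st}(l,m)=L_\kappa(w^s;y^t-y^s)$. Also $1+\kappa/l=1-\theta\ne0$ and
$\kappa=m(1-\theta)$, whence
\begin{equation}\label{shift}
\log w^t-\kappa y^t=(1-\theta)(\log w^t-mx^t).
\end{equation}

{\em Step 1: values and shares.} Fix $0<\varepsilon<\min_{t,i}w^t_i$. Let
${\cal K}$ be the compact convex set of all $\xi=(\hat c_t,\hat w^t)_{t=1}^T$
with $\hat w^t\in\Delta$, $|\hat c_t-c_t|\le\varepsilon$ and
$\|\hat w^t-w^t\|\le\varepsilon$. Its center is $\xi^0=(c_t,w^t)_t$. For
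$\xi\in{\cal K}$ and $N>0$ define
$$
f_t(y)=\hat c_t+\lambda_tL_\kappa(\hat w^t;y-y^t),\qquad
v=-\frac1N\log\sum_te^{-Nf_t}.
$$
Put $\mu_t=e^{-Nf_t}/\sum_se^{-Nf_s}$ and
$\eta_t=\nabla f_t/\lambda_t\in\Delta$. The function $v$ is analytic and
admissible, with
$$
\Lambda_v=\sum_t\mu_t\lambda_t,\qquad w_v=\sum_t\nu_t\eta_t,\qquad
\nu_t=\mu_t\lambda_t/\Lambda_v .
$$
It is equivariant if all $\lambda_t=1$.

By the hypothesis and (\ref{shift}), we can choose $\varepsilon$ so small that,
for some $\delta>0$ and all $\xi\in{\cal K}$,
\begin{equation}\label{gap}
f_s(y^t)\ge f_t(y^t)+\delta\quad(s\ne t),\qquad
\osc(\log\hat w^t-\kappa y^t)\le|1-\theta|B .
\end{equation}
Let $E(\xi)=(v(y^t),w_v(y^t))_t$. Since $f_t(y^t)=\hat c_t$ and
$\eta_t(y^t)=\hat w^t$, the first inequality in (\ref{gap}) shows that
$E(\xi)-\xi\to0$ uniformly on ${\cal K}$ as $N\to\infty$. Fix $N$ so large that
the continuous map $\xi\mapsto\xi^0+\xi-E(\xi)$ sends ${\cal K}$ into itself
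and that $\kappa+N\lambda_t\ge0$ for all $t$. By Brouwer's theorem this map has
a fixed point, and we use it as $\xi$ from now on. Then
$$
v(y^t)=c_t,\qquad w_v(y^t)=w^t .
$$

{\em Step 2: bounds for $v$.} By (\ref{L}),
\begin{equation}\label{hessv}
\nabla^2v=\sum_t\mu_t\bigl(\kappa\lambda_tC(\eta_t)
-N\lambda_t^2\,\eta_t\eta_t^\top\bigr)+N\,\nabla v\,\nabla v^\top .
\end{equation}
For $h\in w_v^\perp$ this gives
$$
h^\top\nabla^2v\,h/\Lambda_v=\kappa|h|^2_{w_v}
-\sum_t\nu_t(\kappa+N\lambda_t)\la\eta_t,h\ra^2 .
$$
We have $\la\eta_t,h\ra^2\le|h|^2_{\eta_t}$ and
$\sum_t\nu_t|h|^2_{\eta_t}=|h|^2_{w_v}$. So the exponents of $v$ lie in
$J=[-N\max_t\lambda_t,\,\kappa]$.

The vector $\eta_t(y)$ is a multiple of $\hat w^te^{\kappa(y-y^t)}$. By the
second inequality in (\ref{gap}), for all $i,j$,
$$
(\eta_t)_i\,e^{-\kappa y_i}\le e^{|1-\theta|B}\,(\eta_t)_j\,e^{-\kappa y_j}.
$$
Averaging with the weights $\nu_t$ yields
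$\osc(\log w_v(y)-\kappa y)\le|1-\theta|B$.

{\em Step 3: moving back.} For $\rho\in J$ we have
\begin{equation}\label{key}
l+\rho\le l+\kappa=-\frac{l^2}{m-l}<0 .
\end{equation}
So Lemma \ref{displace} applies with $\tau=-1/l$ and $\rho_0=\kappa$. Let
$u=v\circ\Phi^{-1}$. Since $\Phi(y^t)=x^t$ and $\nabla u\circ\Phi=\nabla v$,
statements (i) and (iii) hold. By (\ref{key}), the exponents of $u$ satisfy
$$
\frac{\rho}{1+\rho/l}=l+\frac{l^2}{|l+\rho|}\in(l,m],
$$
which is (ii). Finally $1-\tau\rho_0=1-\theta$ and $\kappa/(1-\theta)=m$, so
(\ref{osc}) gives (iv).\qed

We can now finish the proof of the theorem. Let $Q_t$ solve (\ref{strict}) and
put $c_t=\log Q_t$. By the continuity in Lemma \ref{index}, there are finite
$l'\ne0$ and $m'$ with $l<l'<m'<m$ such that $c_t<c_s+d_{st}(l',m')$ for
$s\ne t$. Apply Lemma \ref{interp} with $(l',m')$ and $\lambda_t=1$. The
resulting function $Q(q)=\exp u(\log q)$ is homogeneous and analytic, and its
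elasticities lie in a compact subinterval of $(a,b)$. It takes the values $Q_t$
and, by (\ref{foc}), rationalizes $S$.

Since $m'<1$, Lemma \ref{displace} applies once more, now to $u$, with
$J=[l',m']$, $\rho_0=m'$ and $\tau=1$. It shows that
$$
x\mapsto x-\log w_u(x)=-\log\pi(e^x)
$$
is an analytic diffeomorphism of $\RR^n$. Hence $Q\in\F_\an(a,b)$.\qed

\begin{remark}\rm
For $(a,b)=(0,\infty)$, condition 3 is the strict axiom of \cite{ST}. The
substitution $Q_t=\lambda_t\la p^t,q^t\ra$ turns (\ref{strict}) into their
strict linear system. By (\ref{dual}), $\F_\an(0,\infty)\subset\F_k$ for every
$k$. Conversely, a rationalizing $Q\in\F_1$ gives a solution of (\ref{strict}),
as in \cite{ST}. Indeed, $Q(q^t)\le D_{st}Q(q^s)$. Equality would make
$q^s/Q(q^s)$ and $q^t/Q(q^t)$ supergradients of $P$ at $p^s$. They would then
coincide, and differentiability of $Q$ would make the two observations
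proportional.
\end{remark}

\begin{remark}\rm
Normalize the prices by $\la p^t,q^t\ra=1$. For finite $b$ and $\kappa\ne0$ put
$$
\tilde p=(qp^b)^{\frac{1-a}{b-a}},\qquad \tilde q=(qp^a)^{\frac{b-1}{b-a}} .
$$
Then $D_{st}^\kappa=\la\tilde p^s,\tilde q^t\ra$. So for $a<1<b$ the test is
the ordinary strict homogeneous axiom for the statistics
$\{\tilde p^t,\tilde q^t\}$. For $1\notin[a,b]$ it is that axiom with the
inequalities reversed. In all cases the Floyd--Warshall algorithm performs the
test in $O(nT^2+T^3)$ arithmetic operations, exponentials and logarithms.
\end{remark}

\section{Closed bounds and infinite statistics}

In this section $0<a<b<\infty$, so $l$ is finite and $m<1$.

\begin{definition}
Write $Q\in\F[a,b]$ if $Q\in\F$, both $Q$ and $P$ have positive, locally
Lipschitz gradients, and the elasticities of $Q$ lie in $[a,b]$ almost
everywhere, in the sense of (\ref{hess}).
\end{definition}

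\begin{lemma}[Limits]\label{limit}
Let $u_k$ be analytic, admissible and equivariant, with exponents in
$[l_k,m_k]$, where $l_k\to l$, $m_k\to m$ and $m_k<1$. Suppose that the
numbers $u_k(0)$ are bounded and that $\osc(\log\nabla u_k(x)-m_kx)\le B$ for
all $k$ and $x$. Then a subsequence converges locally uniformly, together with
its gradients, to a function $u$ that represents a member of $\F[a,b]$.
\end{lemma}

{\bf Proof.} The gradients lie in $\Delta$, and the Hessians are uniformly
bounded by (\ref{hess}). By the Arzel\`a--Ascoli theorem, a subsequence
converges in $C^1$ on compact sets to an equivariant $u$ with Lipschitz
gradient. The Hessians converge weakly, so $u$ satisfies (\ref{hess}) almost
everywhere. The oscillation bound keeps $\nabla u$ positive. The function $Q$
represented by $u$ is concave, as noted after Lemma \ref{compare}.

Let $Q_k$ be represented by $u_k$, and let $P_k$ be its price index. Apply
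Lemma \ref{displace} to $u_k$ with $\tau=1$. By (\ref{dual}), the displaced
function is $v_k(y)=-\log P_k(e^{-y})$. Its exponents are bounded uniformly in
$k$. By (\ref{osc}) it satisfies a uniform oscillation bound of the same kind,
with $m_k/(1-m_k)$ in place of $m_k$. It takes the value $u_k(0)$ at the point
$-\log\nabla u_k(0)$, and these points are bounded. So a further subsequence of
$v_k$ converges in $C^1$ on compact sets to a function $v$ with positive
Lipschitz gradient.

For $p=e^{-y}$ we have $P_k(p)Q_k(q)\le\la p,q\ra$ for all $q$, with equality
at $q=e^y\nabla v_k(y)$. Both statements pass to the limit. Therefore
$P(e^{-y})=e^{-v(y)}$, and $Q\in\F[a,b]$.\qed

\begin{theorem}[Closed bounds]\label{closed}
Let $S$ be a finite or infinite statistics contained in a compact subset of
$\RR^n_{++}\times\RR^n_{++}$. Then the three conditions below are equivalent.
\begin{enumerate}
\item $S$ is rationalizable in $\F[a,b]$.
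\item Every cycle satisfies $D_{t_1t_2}D_{t_2t_3}\cdots D_{t_rt_1}\ge1$.
\item The system $Q_t\le D_{st}Q_s$ (all $s,t$) has a positive solution.
\end{enumerate}
The positive solutions are exactly the families $(Q(q^t))_t$, where
$Q\in\F[a,b]$ rationalizes $S$. Let $D^*_{st}$ be the infimum of the products
$D_{st_1}D_{t_1t_2}\cdots D_{t_rt}$ over all chains from $s$ to $t$. If the
conditions hold, the possible values of $Q(q^t)/Q(q^s)$ fill exactly the
interval $[1/D^*_{ts},\,D^*_{st}]$.
\end{theorem}

{\bf Proof.} {\bf (1) $\Rightarrow$ (3) $\Rightarrow$ (2).} By (\ref{foc}) and
Lemma \ref{compare}(ii), the values $Q(q^t)$ solve the system. Multiplying
along a cycle gives (2).

{\bf (2) $\Rightarrow$ (3).} Fix $s$. By (2), $D^*_{ss}=1$ and
$D^*_{st}\ge1/D_{ts}>0$. The family $Q_t=D^*_{st}$ solves the system.

{\bf (3) $\Rightarrow$ (1).} Let $c_t=\log Q_t$. For proportional observations
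the system forces $x^t-x^s=(c_t-c_s)\one$. So an equivariant function that has
the required value and gradient at one of them has them at the other, and we
keep one observation from each proportionality class. Choose indices
$t_1,t_2,\dots$ whose triples $(x^t,w^t,c_t)$ are dense in the set of all
remaining triples. This list may be finite.

Take nonzero $l_k<l$ and $m_k\in(m,1)$ with $l_k\to l$ and $m_k\to m$. By Lemma
\ref{index}, $c_t<c_s+d_{st}(l_k,m_k)$ for $s\ne t$. Lemma \ref{interp}, applied
to the first $k$ chosen observations with $\lambda_t=1$, gives equivariant
functions $u_k$. The constants $B$ are bounded because $S$ lies in a compact
set. The numbers $u_k(0)$ are bounded because $u_k(x^{t_1})=c_{t_1}$ and
$\nabla u_k\in\Delta$. A limit $u$ from Lemma \ref{limit} satisfies
$u(x^t)=c_t$ and $\nabla u(x^t)=w^t$ for the chosen indices, and by continuity
for all $t$. By (\ref{foc}) the corresponding $Q$ rationalizes $S$.

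Finally, every solution satisfies $1/D^*_{ts}\le Q_t/Q_s\le D^*_{st}$. The
solutions $D^*_{s\,\cdot}$ and $D^*_{t\,\cdot}$ attain the two endpoints, and
their convex combinations attain the values in between.\qed

\begin{remark}\rm
Take $p^1=q^1=(1,1)$, $p^2=(4,1)$ and $q^2=(1,4)$. The Afriat--Varian theorem
confines $Q(q^2)/Q(q^1)$ to $[8/5,5/2]$. For elasticities in $[1/3,3]$ we have
$\kappa=1/2$, and the exact range is $[16/9,9/4]$.
\end{remark}

\begin{remark}\rm
In Theorem \ref{closed} one cannot require $Q\in C^2$, even for $n=2$ and
$T=3$. For $Q\in\F[a,b]$, the quantity $\log(\pi_1/\pi_2)$ is a function of
$\log(q_2/q_1)$ with slope in $[1/b,1/a]$. Take three observations that put the
points $(-a,-1)$, $(0,0)$ and $(b,1)$ on its graph. They are rationalized by
gluing the symmetric CES functions of elasticities $a$ and $b$ along the ray
$q_1=q_2$. But every rationalizing $Q\in\F[a,b]$ has slope $1/a$ on $[-a,0]$
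and slope $1/b$ on $[0,b]$.
\end{remark}

\section{Afriat theorem without homogeneity}\label{nonhom}

The same index settles the non-homogeneous problem. For $0<a<b<\infty$ let
$\U[a,b]$ be the class of positive, continuous, strictly increasing $U$ such
that every gauge of $u$ represents a member of $\F[a,b]$. In other words, each
indifference surface of $U$ is an indifference surface of a function from
$\F[a,b]$.

\begin{theorem}\label{general}
Let $S$ be finite, with the pairs $(x^t,w^t)$ distinct.

(A) For $0\le a<b\le\infty$, the three conditions below are equivalent.
\begin{enumerate}
\item $S$ is rationalizable in $\U_\an(a,b)$.
\item $S$ is rationalizable in $\U(a,b)$.
\item No cycle has $D_{t_jt_{j+1}}\le1$ for all $j$.
\end{enumerate}

(B) For $0<a<b<\infty$, $S$ is rationalizable in $\U[a,b]$ if and only if every
cycle with $D_{t_jt_{j+1}}\le1$ for all $j$ has $D_{t_jt_{j+1}}=1$ for all $j$.
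\end{theorem}

{\bf Proof.} {\em Necessity.} Let $U$ from $\U(a,b)$ or $\U[a,b]$ rationalize
$S$, and let $g_t$ be the gauge of $u$ at $x^t$. At every point, $g_s-g_t$ has
the sign of $u(x^t)-u(x^s)$. By (\ref{foc}) and Lemma \ref{compare}(ii),
$d_{st}\le0$ implies $u(x^t)\le u(x^s)$, and $d_{st}<0$ implies
$u(x^t)<u(x^s)$. This proves necessity in (B).

Now let $U\in\U(a,b)$, $s\ne t$ and $u(x^s)=u(x^t)$. Then
$x^t-x^s\notin\RR\one$, since otherwise $x^s=x^t$ and $w^s=w^t$. The strict
form of the lemma gives $d_{st}>0$. Thus $d_{st}\le0$ implies $u(x^t)<u(x^s)$,
and (2) $\Rightarrow$ (3) follows. The implication (1) $\Rightarrow$ (2) is
trivial.

{\em Afriat numbers.} We use the standard ranking argument (cf.\
\cite{FST,DLQ}). Assume one of the two cycle conditions. Let $j(s)$ be the
number of indices reachable from $s$ by steps with $d\le0$, counting $s$
itself. If $s\ne t$ and $d_{st}\le0$, then $j(s)\ge j(t)$, and equality means
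that the step from $s$ to $t$ lies on a cycle of such steps. Hence $j(t)>j(s)$
implies $d_{st}>0$. Also $j(t)=j(s)$ implies $d_{st}\ge0$, and in case (A) even
$d_{st}>0$.

For $R>1$ put $c_t=-R^{-2j(t)}$ and $\lambda_t=R^{1-2j(t)}$. The ratio
$(c_t-c_s)/\lambda_s$ is less than $1/R$ if $j(t)>j(s)$, is zero if $j(t)=j(s)$,
and is at most $1/R-R$ if $j(t)<j(s)$. So for large $R$,
\begin{equation}\label{afriat}
c_t\le c_s+\lambda_sd_{st},\qquad s\ne t.
\end{equation}
In case (A) all these inequalities are strict. In case (B) equality can hold
only if $d_{st}=0$.

{\em Sufficiency in (A).} Repeat the last two paragraphs of the proof of
Theorem \ref{main}, using (\ref{afriat}) and these $\lambda_t$ in Lemma
\ref{interp}. Equivariance was used there only to make $Q$ homogeneous. We
obtain a rationalizing $U\in\U_\an(a,b)$.

{\em Sufficiency in (B).} Choose $l_k,m_k$ as in the proof of Theorem
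\ref{closed}. Distinct proportional observations have $d_{st}\ne0$. So by Lemma
\ref{index} all inequalities (\ref{afriat}) become strict when $d_{st}$ is
replaced by $d_{st}(l_k,m_k)$. Lemma \ref{interp} gives functions $u_k$. By
(iii) and (iv), their partial derivatives are bounded, and bounded away from
zero on compact sets, uniformly in $k$. A subsequence therefore converges
locally uniformly to a continuous, strictly increasing $u$.

Fix $x^0$, and let $g_k$ be the gauge of $u_k$ at $x^0$. Since
$\nabla g_k(x)=w_{u_k}(x-g_k(x)\one)$ and $g_k(x^0)=0$, the functions $g_k$
satisfy the hypotheses of Lemma \ref{limit}. Let $g$ be a limit given by that
lemma. Passing to the limit in $u_k(x-g_k(x)\one)=u_k(x^0)$ shows that $g$ is
the gauge of $u$ at $x^0$. Hence $U\in\U[a,b]$. For $x^0=x^t$ we get
$\nabla g(x^t)=w^t$, so $U$ rationalizes $S$ by (\ref{foc}).\qed

\begin{remark}\rm
For $(a,b)=(0,\infty)$, condition 3 in (A) is the strengthened strong axiom of
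Chiappori and Rochet \cite{CR}, whose utility function is concave. The
preferences constructed in (A) also have a strictly concave analytic
representation on all of $\RR^n_{++}$, namely $-U^{-M}$ for large $M$.

To see this, measure vectors in the norm $|\cdot|_w$ of the point in question;
all bounds below are uniform in that point. By (\ref{hessv}), $\nabla^2v$ is a
bounded bilinear form, so $d\log w_v$ is a bounded operator. In the orthogonal
decomposition $\RR\one\oplus w^\perp$, the operator $d\Phi$ is block triangular
with diagonal blocks $1$ and $I+A_v/l'$. By (\ref{key}) it has a bounded
inverse. Hence the form $\nabla^2u=\nabla^2v\,(d\Phi)^{-1}$ is bounded by some
constant $K$.

Write $h=c\one+h'$ with $h'\in w^\perp$, and put $\lambda=\min_t\lambda_t$. The
second derivative of $-U^{-M}$ at $q$ in the direction $qh$ is a positive
multiple of
$$
h^\top\nabla^2u\,h-\Lambda_u|h|_w^2-M\Lambda_u^2c^2
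\le-(1-m')\lambda|h'|_w^2+2K|c|\,|h'|_w+(K-M\lambda^2)c^2 .
$$
For large $M$ the right side is negative for all $h\ne0$.
\end{remark}

\end{document}
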